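# Weight Structure Changes the Scaling Laws of Deep ReLU Feature Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In deep linear random feature models, power-law correlations between hidden weights change the prefactor of the learning curve but not its exponent. Here, we prove that ReLU networks behave very differently. For Gaussian inputs and randomly oriented weight covariances, we determine the ridgeless generalization error for every linear target, at any fixed depth, up to logarithmic factors. The spectra of successive layers enter by composition. If the data spectrum decays as $k^{-1-\omega_0}$ and that of layer $\ell$ as $k^{-1-\omega_\ell}$, the target-averaged exponent falls from its linear value $\omega_0$ to
$$\frac{\omega_0}{(1+\omega_0+\omega_1)(1+\omega_2)\cdots(1+\omega_L)}.$$
The slowdown extends to nonlinear targets: no non-constant target with a finite fourth moment is learned with exponent above $1/\prod_{\ell\ge2}(1+\omega_\ell)$, whatever the ridge. In contrast, aligning the covariances of adjacent layers restores the Bayes-optimal exponent at infinite width.

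## 1 Introduction

Random feature models (RFMs), in which only the readout is trained, are the main solvable models of neural scaling laws. In linear RFMs, a power law in the data covariance produces a power law in the generalization error [1–3]. These models usually have independent weights. The weights of trained networks instead have slowly decaying, often heavy-tailed spectra [4, 5]. It is therefore natural to ask whether the spectra of the weights can change the exponent of a scaling law.

Zavatone-Veth and Pehlevan [6] posed this question and answered it for linear activations using the replica method. They found that each structured hidden layer contributes an additive penalty, and that power-law weight spectra leave the exponent unchanged. Atanasov et al. [7] later rederived these learning curves using free probability. It was left open in [6] whether the conclusions hold for nonlinear networks and nonlinear targets.

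Existing nonlinear theory does not settle the matter. Schröder et al. [8] treat deep structured features in the proportional regime, at fixed ridge and with weights of bounded spectral norm. Power-law data have been studied for inner-product kernels [9, 10] and for one unstructured layer of polynomial features [11]. In the latter setting the feature spectrum inherits the exponent of the data, and both ReLU activations and the test error are listed as open problems.

In this paper, we answer the question for deep ReLU networks. Our contributions are as follows:

- We determine the learning curve for every linear target, up to logarithmic factors, for a general class of polynomially decaying spectra (Theorem 3.1).
- We prove a lower bound for every non-constant target in $L^4$, and show that an infinite-dimensional class of nonlinear targets attains it (Theorem 3.2).
- For power laws, we find that each structured layer after the first divides the exponent by $1+\omega_\ell$. With identical layers, the exponent vanishes geometrically in depth (Corollary 5.1).
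- We show that covariances aligned across layers give a strictly better exponent than independent weights (Proposition 6.1). Hidden structure can therefore help a nonlinear network.

The main new tool is a coupling which shows that the trained network cannot distinguish nearby test inputs (Proposition 4.1).

## 2 Preliminaries

We call a nonincreasing sequence $1=s_1\ge s_2\ge\cdots$ *regular* if, for some $a'\ge a>1$ and $c,C>0$,
$$c\,(j/k)^{a'}\le s_k/s_j\le C\,(j/k)^{a}\qquad\text{for all } j\le k.$$
The basic example is $s_k=k^{-1-\omega}$ with $\omega>0$. Writing $\asymp$ for equality up to constants, regularity gives
$$s_{2m}\asymp s_m,\qquad \sum_{k>m}s_k\asymp m s_m. \tag{1}$$

The input is $x=\Sigma_0^{1/2}\xi\in\ell^2$, where $\xi$ has i.i.d. standard Gaussian coordinates and $\Sigma_0=\operatorname{diag}(s_{0,k})$ is regular. With $\sigma(t)=\max(t,0)$ and $\phi_0(x)=x$, the features are
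$$\phi_\ell(x)=\frac1{\sqrt{n_\ell}}\,\sigma\big(G_\ell u_\ell(x)\big)\in\mathbb R^{n_\ell},\qquad
u_\ell(x)=\begin{cases}\phi_{\ell-1}(x),&\text{layer $\ell$ unstructured},\\ S_\ell^{1/2}Z_\ell\,\phi_{\ell-1}(x),&\text{layer $\ell$ structured},\end{cases} \tag{2}$$
for $\ell=1,\dots,L$. Here $S_\ell=\operatorname{diag}(s_{\ell,k})_{k\ge1}$ is regular, and the arrays $G_\ell,Z_\ell$ have independent standard Gaussian entries. We write $g_i$ and $z_k$ for their rows when the layer is clear. All series converge almost surely.

A structured layer is of the matrix Gaussian type considered in [6]. Given $G_\ell$, its weight matrix $G_\ell S_\ell^{1/2}Z_\ell$ has input covariance $\Gamma_\ell=I$ and output covariance $\Sigma_\ell=G_\ell S_\ell G_\ell^\top$, whose eigenvectors are uniformly distributed. Given $Z_\ell$ instead, it has independent rows with covariance $Z_\ell^\top S_\ell Z_\ell$. Thus (2) describes randomly oriented structure on either side of the weight matrix.

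We observe i.i.d. inputs $x_1,\dots,x_p$ with labels $y_\mu=f_*(x_\mu)$. For a deterministic ridge $\lambda\ge0$, which may depend on $p$, the predictor is
$$\hat f(x)=\hat v\cdot\phi_L(x),\qquad \hat v=\sum_{\mu=1}^p\alpha_\mu\phi_L(x_\mu),\qquad \alpha=(K+\lambda I)^{-1}y,$$
where $K_{\mu\nu}=\phi_L(x_\mu)\cdot\phi_L(x_\nu)$. To keep averages finite, we set $\hat v=0$ if $K+\lambda I$ has an eigenvalue below $1/p$. By Lemma A.1, this event has superpolynomially small probability. The generalization error is
$$\epsilon=\mathbb E\big(\hat f(x_0)-f_*(x_0)\big)^2,$$
averaged over the weights, the training set and a fresh input $x_0$. Independent centered label noise only increases $\epsilon$, so our lower bounds also hold in its presence.

Throughout, $T=\log p$. We write $X\lesssim Y$ if $X\le T^CY$ for all large $p$, and $X\approx Y$ if also $Y\lesssim X$. Constants $c,C$ depend only on $L$ and the spectra.

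**Assumption 2.1.** The depth and the spectra are fixed, and $n_\ell\ge p\,T^{C_0}$ for all $\ell$, where $C_0$ is a sufficiently large constant.

This overparameterization assumption is in force unless stated otherwise.

## 3 Asymptotic learning curves

Our results are expressed through a sequence of integers that runs from the output to the input. For an unstructured layer, we formally set $s_{\ell,k}=1/k$. Let
$$m_L=p,\qquad m_{\ell-1}=\max\Big\{k: s_{\ell,k}\ge\frac1{m_\ell}\Big\}\quad(2\le \ell\le L),\qquad m_0=\max\Big\{k: k\,s_{1,k}\,s_{0,k}\ge\frac1{m_1}\Big\}. \tag{3}$$
One may think of $m_{\ell-1}$ as the number of modes of layer $\ell$ that can be resolved with $m_\ell$ samples. By regularity, each inequality in (3) is an equality up to constants at the maximizer, and $p^c\le m_\ell\le Cp$ for large $p$.

For a linear target $f_*(x)=w_*\cdot x$ with $\Sigma_0^{1/2}w_*\in\ell^2$, we follow [6] and define
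$$\psi(z)=w_*^\top\Sigma_0(zI+\Sigma_0)^{-1}w_*.$$

**Theorem 3.1.** *Suppose that at least one of the layers $2,\dots,L$ is structured. Then, uniformly over linear targets and $0\le\lambda\le1$,*
$$\epsilon\approx\kappa\,\psi(\kappa),\qquad \kappa=s_{0,m_0}. \tag{4}$$
*The lower bound holds for every $\lambda\ge0$. The upper bound also holds when none of those layers is structured.*

*Proof of Theorem 3.1.* The upper bound is proved in Appendix B and the lower bound in Appendix D. ∎

For a wide linear network with power-law structure, the noiseless formula of [6] is also of order $\kappa\psi(\kappa)$. There, however, $\kappa\asymp s_{0,p}$ is fixed by the data alone. With ReLU activations, the sample size $p$ is replaced by $m_0$, which depends on every layer.

The obstruction is not specific to linear targets.

**Theorem 3.2.** *Suppose that at least one of the layers $2,\dots,L$ is structured. For every fixed non-constant $f_*\in L^4$ and every $\lambda\ge0$,*
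$$\epsilon\gtrsim 1/m_1. \tag{5}$$
*If in addition the first layer is unstructured, $\lambda\le1$, and $f_*(x)=\mathbb E_g[a(g)\sigma(g\cdot x)]$ for some $a\in L^4$ and standard Gaussian $g$, then $\epsilon\approx1/m_1$.*

*Proof of Theorem 3.2.* See Appendices B and D. ∎

The bound (5) covers single- and multi-index targets of any smoothness. The number $m_1$ depends neither on $\Sigma_0$ nor on the first layer. Hence no fixed linear preprocessing that keeps the input spectrum regular can remove the barrier, even if it is chosen with knowledge of the target.

## 4 Why does weight structure compound with depth?

Among $p$ inputs with a regular spectrum, no two are closer in angle than an inverse power of $\log p$. The Gram matrix of ReLU features is then bounded below by $T^{-C}I$. This is a form of the implicit regularization familiar from high-dimensional kernel regression [12].

In a hidden layer, this bound has a second consequence. Even given its values on the whole training set, a projection $z_k\cdot\phi_{\ell-1}$ has variance at least $T^{-C}$ at the test point. Each mode of a structured layer therefore acts as a noisy channel.

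Now displace the test features by a vector of squared length about $1/m$. The noise hides this displacement in the first $m$ modes. The other modes have total variance of order $ms_m$, so they pass on a displacement of squared length about $s_m$. The next layer repeats the process with $1/s_m$ in place of $m$. This is the recursion (3), read from input to output.

To state this precisely, call $(x_0,x_0')$ an *admissible pair* if, given $Z_1$, each of the two points has the input distribution and the pair is independent of the training inputs and the remaining weights. If the first layer is unstructured, conditioning on $Z_1$ is vacuous. Let $\delta_1=u_1(x_0')-u_1(x_0)$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cT^2}$ for large $p$.

**Proposition 4.1.** *There is a constant $C_1$ such that the following holds with $\theta=T^{-C_1}$. Let $(x_0,x_0')$ be admissible, with $\|\delta_1\|^2\le\theta^2/m_1$ w.o.p. Suppose that either*

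*(a) one of the layers $2,\dots,L$ is structured, or*

*(b) $\max_{0\le\mu\le p}|\delta_1\cdot u_1(x_\mu)|\le T\theta/m_1$ w.o.p.*

*Then, for every $f_*\in L^4$ and $\lambda\ge0$,*
$$\mathbb E\big(f_*(x_0)-f_*(x_0')\big)^2\le90\,\epsilon+e^{-cT^2}\|f_*\|_{L^4}^2.$$

*Proof of Proposition 4.1.* See Appendix C. ∎

The proof is a two-point argument in the sense of Le Cam [13]. Absorbing a displacement gradually into successive sources of noise is also the idea behind privacy amplification by iteration [14]. Here no noise is injected, and the displacement must be absorbed by the weights without changing any training feature. The part that survives must also be made nearly orthogonal to all training features. This last step lets us bound its effect by $\epsilon$ itself, with no regularity assumption on the target.

## 5 Power law spectra

Let $s_{\ell,k}=k^{-1-\omega_\ell}$, where $\omega_0>0$ and $\omega_\ell=0$ denotes an unstructured layer. Then
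$$m_1\asymp p^{1/\Pi},\qquad m_0\asymp m_1^{1/(1+\omega_0+\omega_1)},\qquad \Pi=\prod_{\ell=2}^L(1+\omega_\ell).$$
In particular, (5) reads $\epsilon\gtrsim p^{-1/\Pi}$. Write $\bar\epsilon$ for the error averaged over linear targets with $w_*\sim\mathcal N(0,I)$.

**Corollary 5.1.** *Let $0\le\lambda\le1$. If $\Pi>1$, or if all layers are unstructured, then*
$$\bar\epsilon\approx p^{-\gamma},\qquad \gamma=\frac{\omega_0}{(1+\omega_0+\omega_1)\,\Pi}. \tag{6}$$

*Proof of Corollary 5.1.* By (1),
$$\mathbb E_{w_*}\kappa\psi(\kappa)=\sum_k\frac{\kappa s_{0,k}}{\kappa+s_{0,k}}\asymp m_0s_{0,m_0}=m_0^{-\omega_0}.$$
Theorem 3.1 now gives everything except the lower bound for the unstructured baseline, which is in Appendix D.3. ∎

For example, if every $\omega_\ell$ equals $1$ and $L\ge2$, then $\gamma=1/(3\cdot2^{L-1})$. The linear model has exponent $1$ at all depths.

The same exponent governs the dependence on width when data are unlimited and the readout is regularized.

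**Corollary 5.2.** *Let $\Pi>1$, let all widths equal $n$, and let $w_*\sim\mathcal N(0,I)$. Up to powers of $\log n$,*
$$\mathbb E\min_v\Big\{\mathbb E_x\big(w_*\cdot x-v\cdot\phi_L(x)\big)^2+\|v\|^2/n\Big\}\approx n^{-\gamma}.$$

*Proof of Corollary 5.2.* Take $p=\lfloor n/(\log n)^{C_0}\rfloor$. Replacing the penalty $1/n$ by $1/p$ changes the minimum by at most a factor $n/p$. The claim then follows from (6), (B.2) and (B.3). ∎

## 6 Covariances aligned across layers

So far, the covariances of different layers have had independent orientations. Now let every layer be structured and keep $\Sigma_\ell=G_\ell S_\ell G_\ell^\top$, but choose the input covariances
$$\Gamma_1=I,\qquad\Gamma_{\ell+1}=\Sigma_\ell/n_\ell\quad(1\le\ell\le L).$$
Given these covariances, the weights are independent matrix Gaussians. As in [6], the readout is the interpolant that minimizes $\|\Gamma_{L+1}^{-1/2}v\|$. We impose no eigenvalue cutoff here. This construction uses no information about the data or the target.

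**Proposition 6.1.** *Let $w_*\sim\mathcal N(0,I)$. As the widths tend to infinity at fixed $p$, the error $\mathbb E_{w_*}(\hat f(x_0)-w_*\cdot x_0)^2$ of the aligned network converges in distribution to a random variable $e_p$. With probability tending to one as $p\to\infty$,*
$$e_p\approx p\,s_{0,p}.$$
*Up to logarithmic factors, this is the Bayes error.*

*Proof of Proposition 6.1.* See Appendix E. ∎

Alignment averages out the nonlinear part of each layer, much as paired neurons cancel it in the "looks linear" initialization [15]. For power laws, the target-averaged exponents compare as follows.

| ReLU network | Exponent |
|---|---|
| Aligned structure, infinite width | $\omega_0$ |
| Independent weights | $\omega_0/(1+\omega_0)$ |
| Randomly oriented structure, $\Pi>1$ | $\omega_0/[(1+\omega_0+\omega_1)\Pi]$ |

## 7 Discussion

We have shown that hidden weight structure sets the scaling exponent of a deep ReLU feature model. Randomly oriented structure is far more harmful than in the linear theory, since its effects compose across layers. Aligned structure can outperform independent weights, which is impossible in the ridgeless linear model of [6]. Weight spectra alone are therefore not enough to predict a scaling law.

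Our results have several limitations. The logarithmic factors are not optimized and grow with depth, so the asymptotic exponents may appear only at large $p$. There is thus no conflict with experiments in which the leading eigenvalues of ReLU features track those of the data [11]. We have not treated ridges selected from the data, or unregularized networks narrower than the training set. Finally, the lower bounds use the slow decay of the Hermite coefficients of the ReLU, and smoother activations may behave differently.

## Appendix A. Properties of the Gram matrices

We use three standard facts.

**(F1)** *Bernstein's inequality* [16, §§2.7–2.8]. Let $X_i$ be independent. Suppose each is a product of two variables that are dominated in absolute value by centered Gaussians with standard deviations $a_i$ and $b_i$. Then w.o.p.
$$\Big|\sum_i(X_i-\mathbb EX_i)\Big|\le CT^2\Big(\sum_i a_i^2b_i^2\Big)^{1/2}.$$

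**(F2)** *The matrix Chernoff bound* [17, Theorem 1.1]. Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$, with $\mathbb EY\succeq\eta I$. Then $Y\succeq\eta I/2$ with probability at least $1-de^{-\eta/(8R)}$.

**(F3)** *Gaussian matrices* [18, 19]. Let $Z$ be an $M\times m$ standard Gaussian matrix with $M\ge m+2$. Then $\mathbb E(Z^\top Z)^{-1}=I/(M-m-1)$. The least singular value of $Z$ exceeds $\sqrt M-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$.

Let $K_\ell$ be the Gram matrix of $\phi_\ell(x_0),\dots,\phi_\ell(x_p)$. It includes the test point.

**Lemma A.1.** *W.o.p., for all $1\le\ell\le L$ and $0\le\mu\le p$,*
$$\|u_\ell(x_\mu)\|\approx1,\qquad\|\phi_\ell(x_\mu)\|\approx1,\qquad \mathbb E_x\|u_\ell(x)\|^2+\mathbb E_x\|\phi_\ell(x)\|^2\lesssim1,\qquad K_\ell\succeq T^{-C}I.$$

*Proof of Lemma A.1.* **Upper bounds.** Each map in (2) multiplies a squared norm by at most $\sum_ka_k\zeta_k^2$, where the $\zeta_k$ are fresh standard Gaussians and $a_k\ge0$, $\sum_k a_k\le C$. All the squared norms therefore have $L^q$ norm at most $(Cq)^{2L+1}$. By Jensen's inequality, so do their averages over $x$. Markov's inequality with $q=T^2$ gives the upper bounds.

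**Separation.** Call a family of vectors *separated* if each is at distance $\gtrsim1$ from the line through any other. Let $S$ be regular and $M=\lceil T^2\rceil$. For fixed linearly independent $a,b$, keeping only the first $M$ coordinates gives
$$\operatorname{dist}\big(S^{1/2}Za,\ \mathbb R\,S^{1/2}Zb\big)^2\ge s_M\operatorname{dist}(a,\mathbb Rb)^2\,X,\qquad X\sim\chi^2_{M-1}.$$
We have $s_M\gtrsim1$, and $X\ge1$ w.o.p. Hence $S^{1/2}Z$ preserves separation of $p+1$ vectors w.o.p. The inputs are the images of orthonormal vectors under such a map, so they are separated. A bound $K_\ell\succeq T^{-C}I$ implies that the $\phi_\ell(x_\mu)$ are separated. By induction, it remains to derive this bound from separation of the vectors $u_\mu=u_\ell(x_\mu)$.

**Least eigenvalue.** We use the Hermite expansion, as in [20]. Let $\rho_{\mu\nu}$ be the cosine of the angle between $u_\mu$ and $u_\nu$. Then
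$$\mathbb E_{G_\ell}(K_\ell)_{\mu\nu}=\|u_\mu\|\|u_\nu\|\sum_{q\ge0}c_q^2\rho_{\mu\nu}^q,\qquad c_q^2=\frac{((q-3)!!)^2}{2\pi\,q!}\asymp q^{-5/2}\quad(q\ge2\text{ even}).$$
Every matrix $(\rho_{\mu\nu}^q)$ is positive semidefinite. Since $1-\rho_{\mu\nu}^2\gtrsim1$ for $\mu\ne\nu$, some even $q\lesssim1$ makes all off-diagonal entries at most $p^{-2}$. For this $q$ we have $(\rho_{\mu\nu}^q)\succeq I/2$, and so $\mathbb E_{G_\ell}K_\ell\succeq T^{-C}I$.

The matrix $K_\ell$ is a sum of independent rank-one terms, one for each neuron. Discard the terms with $|g_i\cdot u_\mu|>T\|u_\mu\|$ for some $\mu$. This can only decrease $K_\ell$, and by Cauchy–Schwarz it changes the mean by at most $e^{-cT^2}$. The remaining terms have norm $\lesssim p/n_\ell$. For $C_0$ large enough, (F2) completes the proof. ∎

We also need the leave-one-out identities. Put $H=K_L+\lambda I$ and $\bar y=(f_*(x_\mu))_{\mu=0}^p$. Let $r_\mu$ be the residual at $x_\mu$ of the predictor trained on the other $p$ points. By exchangeability, $\mathbb Er_\mu^2=\epsilon$.

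On the event of Lemma A.1, the cutoff is inactive for all these predictors, and $H(0,\alpha)^\top=\bar y-r_0e_0$. Apply $H^{-1}$ and read off coordinate $0$. Doing the same for each index gives
$$(H^{-1}\bar y)_\mu=(H^{-1})_{\mu\mu}\,r_\mu,\qquad\text{and hence}\qquad\|\alpha\|\le\|H^{-1}\bar y\|+\|H^{-1}\||r_0|\le2\|H^{-1}\|\|r\|. \tag{A.1}$$

## Appendix B. Derivation of the upper bounds

For a feature map $\chi$, define
$$A_\chi(z)=\min_v\big\{\mathbb E_x(f_*(x)-v\cdot\chi(x))^2+z\|v\|^2\big\}.$$
This function is nondecreasing and bounded by $\|f_*\|_{L^2}^2$, and $A_\chi(tz)\le tA_\chi(z)$ for $t\ge1$. For a linear target, $A_{\phi_0}(z)=z\psi(z)$. We follow $A$ through the network, using a randomized range-finder argument [21] for the structured maps and Monte Carlo approximation [22] for the activations.

**Lemma B.1.** *Let $\mathbb E_x\phi\phi^\top$ have eigenvalues $\nu_1\ge\nu_2\ge\cdots$, and let $u=S^{1/2}Z\phi$ with $S$ regular. If $m$ is at most the dimension of $\phi$ and $z\ge\nu_{m+1}+m^{-1}\sum_{j>m}\nu_j$, then*
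$$\mathbb E_ZA_u(ms_mz)\le CA_\phi(z).$$

*Proof of Lemma B.1.* Let $v$ attain $A_\phi(z)$, and let $V$ be the span of the top $m$ eigenvectors. Let $Z_V$ be the restriction to $V$ of the first $M=2m+2$ rows of $Z$. Set $a=Z_V(Z_V^\top Z_V)^{-1}v_V$, so that $\mathbb E\|a\|^2\le\|v\|^2/m$ by (F3).

Define $b_k=a_k/\sqrt{s_k}$ for $k\le M$, and $b_k=0$ otherwise. Then
$$b\cdot u-v\cdot\phi=\sum_{k\le M}a_k\,z_k\cdot\phi_{V^\perp}-v\cdot\phi_{V^\perp}.$$
The restriction of $Z$ to $V^\perp$ is independent of $a$, so this difference has mean square at most $z\|v\|^2$. Finally, $ms_m\mathbb E\|b\|^2\le(s_m/s_M)\|v\|^2\le C\|v\|^2$. ∎

**Lemma B.2.** *If $z\ge1/n_\ell$, then*
$$\mathbb E_{G_\ell}A_{\phi_\ell}(z)\le C\big(1+\mathbb E_x\|u_\ell(x)\|^2\big)A_{u_\ell}(z).$$

*Proof of Lemma B.2.* Let $b$ attain $A_{u_\ell}(z)$, and set $v_i=2(g_i\cdot b)/\sqrt{n_\ell}$. Then $\mathbb E\|v\|^2=4\|b\|^2$. For each $x$, the variable $v\cdot\phi_\ell(x)$ has mean $b\cdot u_\ell(x)$ and variance at most $12\|b\|^2\|u_\ell(x)\|^2/n_\ell$. ∎

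Write $\mathcal R=e^{-cT^2}\|f_*\|_{L^4}^2$, allowing $c$ to decrease from line to line. At a structured layer $\ell\ge2$, Lemma A.1 lets us apply Lemma B.1 w.o.p. with $m=m_{\ell-1}$ and $z=T^C/m$. At an unstructured layer $\ell\ge2$, we have $u_\ell=\phi_{\ell-1}$ and $m_\ell=m_{\ell-1}$. Combining either case with Lemma B.2 and iterating,
$$\mathbb EA_{\phi_L}(1/p)\lesssim\mathbb EA_{\phi_1}(1/m_1)+\mathcal R. \tag{B.1}$$

Suppose that the target is linear. If the first layer is structured, apply Lemma B.1 with $m=m_0$ and $z=C\kappa$, as permitted by (1). If it is unstructured, use $1/m_1\le\kappa$. In both cases $\mathbb EA_{u_1}(1/m_1)\le C\kappa\psi(\kappa)$. Since $\kappa\psi(\kappa)\ge\kappa\|f_*\|_{L^2}^2/2$ and $f_*(x)$ is Gaussian, $\mathcal R$ is negligible uniformly in $w_*$. Lemma B.2 and (B.1) give
$$\mathbb EA_{\phi_L}(1/p)\lesssim\kappa\psi(\kappa). \tag{B.2}$$
For the targets in the second part of Theorem 3.2, the choice $v_i=a(g_i)/\sqrt{n_1}$ instead gives $\mathbb EA_{\phi_1}(1/m_1)\le C\|a\|_{L^4}^2/m_1$.

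It remains to compare $\epsilon$ with $A_{\phi_L}$. Let $\lambda\le1$. On the event of Lemma A.1, $(H^{-1})_{\mu\mu}\ge1/H_{\mu\mu}\gtrsim1$. Hence (A.1) yields
$$\|r\|^2\lesssim\bar y^\top H^{-2}\bar y\lesssim\bar y^\top(K_L+I)^{-1}\bar y=\min_v\Big\{\sum_{\mu=0}^p\big(\bar y_\mu-v\cdot\phi_L(x_\mu)\big)^2+\|v\|^2\Big\}.$$
The right side has expectation at most $(p+1)\mathbb EA_{\phi_L}(1/p)$. Off the event, the cutoff ensures $\|\hat v\|^2\le p\|y\|^2$, so Hölder's inequality bounds the contribution by $\mathcal R$. Therefore
$$\epsilon\lesssim\mathbb EA_{\phi_L}(1/p)+\mathcal R. \tag{B.3}$$
This proves the upper bounds in Theorems 3.1 and 3.2.

## Appendix C. Derivation of Proposition 4.1

We construct surrogate features $\tilde\phi_\ell$ that stay close to $\phi_\ell(x_0)$ but have almost the same law as $\phi_\ell(x_0')$, jointly with the training features. Implicit constants below do not depend on $\theta\in(0,1]$. We choose $C_1$ at the end.

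### C.1 The surrogate features

Set $\tilde u_1=u_1(x_0')$. Given $\tilde u_\ell$, let
$$\tilde\phi_\ell=\sigma(G_\ell\tilde u_\ell)/\sqrt{n_\ell},\qquad\delta_\ell=\tilde u_\ell-u_\ell(x_0),\qquad\Delta_\ell=\tilde\phi_\ell-\phi_\ell(x_0).$$
If layer $\ell\ge2$ is unstructured, set $\tilde u_\ell=\tilde\phi_{\ell-1}$. If it is structured, write $m=m_{\ell-1}$ and $s_k=s_{\ell,k}$, and set
$$\tilde u_{\ell,k}=\sqrt{s_k}\;z_k\cdot\big(\phi_{\ell-1}(x_0)+t_k\Delta_{\ell-1}\big),\qquad t_k=\begin{cases}-\dfrac{\sum_{j>m}s_j}{m\,s_k},&k\le m,\\[2mm]1,&k>m.\end{cases}$$
Taking every $t_k=1$ would give the ordinary forward pass of $\tilde\phi_{\ell-1}$. Our choice differs from it in only $m$ coordinates. By (1), it satisfies
$$|t_k|\le C,\qquad\sum_ks_kt_k=0,\qquad\sum_ks_kt_k^2\le Cms_m,\qquad\sum_ks_k^2t_k^2\le Cms_m^2. \tag{C.1}$$

### C.2 Size of the displacement

We claim that, w.o.p., every layer satisfies
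$$\|\delta_\ell\|^2+\|\Delta_\ell\|^2\lesssim\theta^2/m_\ell. \tag{C.2}$$
The bound on $\delta_1$ is assumed. Since $\sigma$ is 1-Lipschitz and $G_\ell$ is independent of $\delta_\ell$, we have $\|\Delta_\ell\|\lesssim\|\delta_\ell\|$ w.o.p. At an unstructured layer $\ell\ge2$, $\delta_\ell=\Delta_{\ell-1}$ and $m_\ell=m_{\ell-1}$. At a structured one, (F1) and (C.1) give
$$\|\delta_\ell\|^2=\sum_ks_kt_k^2(z_k\cdot\Delta_{\ell-1})^2\lesssim ms_m\frac{\theta^2}{m}\asymp\frac{\theta^2}{m_\ell}.$$
This proves (C.2). In particular, all displacements are polynomially small in $p$.

### C.3 Overlap with the training features

Cauchy–Schwarz and (C.2) would only bound overlaps by $\theta/\sqrt{m_\ell}$. We need the stronger estimate
$$\max_{0\le\mu\le p}|\delta_\ell\cdot u_\ell(x_\mu)|\lesssim\theta/m_\ell. \tag{C.3}$$
At a structured layer $\ell\ge2$,
$$\delta_\ell\cdot u_\ell(x_\mu)=\sum_ks_kt_k\,(z_k\cdot\Delta_{\ell-1})\,\big(z_k\cdot\phi_{\ell-1}(x_\mu)\big).$$
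The conditional mean vanishes because $\sum_ks_kt_k=0$. By (F1), (C.1) and (C.2), the sum is w.o.p. of size $\lesssim\sqrt m\,s_m\|\Delta_{\ell-1}\|\lesssim\theta s_m$. Thus (C.3) holds at every such layer. Under hypothesis (b), it holds at $\ell=1$.

Next we show that (C.3) implies, w.o.p.,
$$\max_{0\le\mu\le p}|\Delta_\ell\cdot\phi_\ell(x_\mu)|\lesssim\theta/m_\ell. \tag{C.4}$$
Write $u_\mu=u_\ell(x_\mu)$. The mean of this overlap over $G_\ell$ is $\mathsf k(u_0+\delta_\ell,u_\mu)-\mathsf k(u_0,u_\mu)$, where $\mathsf k$ is the arc-cosine kernel [23]. If $\vartheta$ is the angle between $u$ and $u'$, then
$$\mathsf k(u,u')=\frac{\|u\|\|u'\|}{2\pi}\big(\sin\vartheta+(\pi-\vartheta)\cos\vartheta\big),\qquad\nabla_u\mathsf k=\frac{\pi-\vartheta}{2\pi}\,u'+\frac{\|u'\|\sin\vartheta}{2\pi\|u\|}\,u.$$
On the segment from $u_0$ to $u_0+\delta_\ell$ we have $\|u\|\gtrsim1$, by Lemma A.1 and (C.2). Integrating the gradient shows that the mean has size
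$$\lesssim|\delta_\ell\cdot u_\mu|+|\delta_\ell\cdot u_0|+\|\delta_\ell\|^2\lesssim\theta/m_\ell.$$
By (F1), the fluctuation about the mean is $\lesssim\|\delta_\ell\|/\sqrt{n_\ell}\lesssim\theta/m_\ell$, since $n_\ell\ge m_\ell$. This proves (C.4).

If layer $\ell+1$ is unstructured, (C.4) is exactly (C.3) for that layer. Under either hypothesis, (C.4) therefore holds at $\ell=L$, where $m_L=p$. Let $\bar r^2=\|r\|^2/(p+1)$, so that $\mathbb E\bar r^2=\epsilon$. Using (A.1), we obtain w.o.p.
$$|\hat v\cdot\Delta_L|=\Big|\sum_{\mu=1}^p\alpha_\mu\,\phi_L(x_\mu)\cdot\Delta_L\Big|\lesssim\|\alpha\|\frac{\theta}{\sqrt p}\lesssim\theta\,\bar r. \tag{C.5}$$

### C.4 The law of the surrogate

Let $\mathcal F_\ell$ be generated by all inputs, including $x_0$ and $x_0'$, and by the weights of the first $\ell$ layers. Define
$$Y_\ell=\big(\phi_\ell(x_1),\dots,\phi_\ell(x_p),\tilde\phi_\ell\big),\qquad Y_\ell'=\big(\phi_\ell(x_1),\dots,\phi_\ell(x_p),\phi_\ell(x_0')\big).$$
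Let $Q_\ell$ be the Markov kernel that passes $p+1$ vectors through a fresh copy of layer $\ell$. We have $Y_1=Y_1'$. For $\ell\ge2$, the law of $Y_\ell'$ given $\mathcal F_{\ell-1}$ is $Q_\ell(Y_{\ell-1}',\cdot)$. Let $\pi_\ell$ be the total variation distance between the law of $Y_\ell$ given $\mathcal F_{\ell-1}$ and $Q_\ell(Y_{\ell-1},\cdot)$.

At an unstructured layer, $\pi_\ell=0$. At a structured layer, the modes $k$ are independent and only those with $k\le m$ have been modified. For such a mode, put
$$a=\phi_{\ell-1}(x_0)+t_k\Delta_{\ell-1},\qquad a'=\phi_{\ell-1}(x_0)+\Delta_{\ell-1}.$$
Let $P$ project onto the span of the training features of layer $\ell-1$. It suffices to compare the laws of $(Pz_k,z_k\cdot a)$ and $(Pz_k,z_k\cdot a')$.

Given $Pz_k$, the last entries are Gaussian with standard deviations $\eta=\|(I-P)a\|$ and $\eta'=\|(I-P)a'\|$. The relative entropy of the two laws is therefore
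$$\frac{\|P(a-a')\|^2}{2\eta'^2}+\frac12\Big(\frac{\eta^2}{\eta'^2}-1-\log\frac{\eta^2}{\eta'^2}\Big).$$
The squared distance $\|(I-P)\phi_{\ell-1}(x_0)\|^2$ is at least the least eigenvalue of $K_{\ell-1}$. By Lemma A.1 and (C.2), $\eta'\gtrsim1$ w.o.p., while $|\eta-\eta'|\le\|a-a'\|\le C\|\Delta_{\ell-1}\|$ is polynomially small. Hence the relative entropy is $\lesssim\|\Delta_{\ell-1}\|^2\lesssim\theta^2/m$.

Sum over $k\le m$ and apply Pinsker's inequality. Applying $G_\ell$ and $\sigma$ cannot increase total variation, so w.o.p.
$$\pi_\ell\lesssim\theta. \tag{C.6}$$

Let $\mathcal F$ be generated by $(Z_1,x_0,x_0')$. Markov kernels contract total variation. By induction and the triangle inequality, the conditional laws of $(y,Y_L)$ and $(y,Y_L')$ given $\mathcal F$ are within $\sum_{\ell\ge2}\mathbb E[\pi_\ell\mid\mathcal F]$ of each other. The readout $\hat v$ is a function of the labels and training features. The same bound thus holds for the conditional laws of $\hat v\cdot\tilde\phi_L$ and $\hat f(x_0')$.

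### C.5 The two-point argument

By (C.5) and (C.6), we can choose $C_1$ so that
$$|\hat v\cdot\Delta_L|\le\bar r,\qquad\sum_{\ell\ge2}\pi_\ell\le0.01$$
outside an event $\mathcal B$ of probability at most $e^{-cT^2}$. By Markov's inequality, the event $\mathcal G=\{\mathbb P(\mathcal B\mid\mathcal F)\le0.01/L\}$ holds w.o.p. On $\mathcal G$, the total variation bound of Section C.4 is at most $0.02$.

Let $D=|f_*(x_0)-f_*(x_0')|$, which is $\mathcal F$-measurable. Outside $\mathcal B$,
$$D\le|r_0|+\bar r+|\hat v\cdot\tilde\phi_L-f_*(x_0')|.$$
On $\mathcal G$, one of these three terms is therefore at least $D/3$ with conditional probability at least $0.33$. Replacing $\hat v\cdot\tilde\phi_L$ by $\hat f(x_0')$ leaves this probability above $0.3$. Hence, on $\mathcal G$,
$$D^2\le30\,\mathbb E\big[r_0^2+\bar r^2+(\hat f(x_0')-f_*(x_0'))^2\,\big|\,\mathcal F\big].$$
Each of the three terms has expectation $\epsilon$, by admissibility and exchangeability. Taking expectations, and using Cauchy–Schwarz on the complement of $\mathcal G$, proves Proposition 4.1. ∎

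## Appendix D. Derivation of the lower bounds

### D.1 General targets

Write $u_1(x)=B\xi$, where $B=\Sigma_0^{1/2}$ if the first layer is unstructured and $B=S_1^{1/2}Z_1\Sigma_0^{1/2}$ otherwise. For a unit vector $b$, let
$$\mathcal I(b)=\mathbb E_\xi\operatorname{Var}\big(f_*(x)\mid\xi-(b\cdot\xi)b\big)$$
be the influence of the direction $b$ on the target. We allow $b$ to depend on $Z_1$.

Let $x_0=\Sigma_0^{1/2}\xi$ and $t=b\cdot\xi$. With an independent standard Gaussian $\zeta$, set
$$h=\frac{\theta^2T^{-3}}{1+m_1\|Bb\|^2},\qquad t'=(1-h)t+\sqrt{2h-h^2}\,\zeta,\qquad x_0'=\Sigma_0^{1/2}\big(\xi+(t'-t)b\big).$$
This pair is admissible. Given $Z_1$, we have $t'-t\sim\mathcal N(0,2h)$. Thus $\|\delta_1\|^2=(t'-t)^2\|Bb\|^2\le\theta^2/m_1$ w.o.p.

Expand $f_*$ in Hermite polynomials of $t$, and let $f_q$ be the component of degree $q$. Given $Z_1$,
$$\mathbb E\big(f_*(x_0)-f_*(x_0')\big)^2=2\sum_{q\ge1}\big(1-(1-h)^q\big)\|f_q\|_{L^2}^2\ge2h\,\mathcal I(b).$$
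Whenever hypothesis (a) or (b) holds, Proposition 4.1 now gives
$$\epsilon+\mathcal R\gtrsim\mathbb E_{Z_1}\frac{\mathcal I(b)}{1+m_1\|Bb\|^2}. \tag{D.1}$$

If $f_*$ is non-constant, its Hermite expansion involves some coordinate $j$, so $\mathcal I(e_j)>0$. Since $\mathbb E\|Be_j\|^2\le C$, Jensen's inequality turns (D.1) into (5). This completes the proof of Theorem 3.2.

### D.2 Linear targets

Let $\beta=\Sigma_0^{1/2}w_*\ne0$, so that $\mathcal I(b)=(\beta\cdot b)^2$. For any nonzero vector $d$ depending on $Z_1$, (D.1) reads
$$\epsilon+\mathcal R\gtrsim\mathbb E\frac{(\beta\cdot d)^2}{\|d\|^2+m_1\|Bd\|^2}. \tag{D.2}$$
Put $A=\kappa\psi(\kappa)$, $d_0=\kappa(\kappa I+\Sigma_0)^{-1}\beta$ and $a_0=\Sigma_0^{1/2}d_0$. Direct calculation gives
$$\beta\cdot d_0=A,\qquad\|d_0\|^2+\|a_0\|^2/\kappa=A.$$
If the first layer is unstructured, then $m_1\asymp1/\kappa$, and $d=d_0$ makes the right side of (D.2) at least $cA$.

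If the first layer is structured, we correct $d_0$ so that the leading $m=m_0$ modes do not see it. Choose a $(2m+2)$-dimensional subspace $V$ of $\operatorname{span}(e_1,\dots,e_{2m+4})$ orthogonal to $w_*$ and $a_0$. Let $a\in V$ be the least-norm solution of
$$z_k\cdot(a_0+a)=0\qquad(1\le k\le m).$$
The restriction of $Z_1$ to $V$ is independent of $Z_1a_0$, so (F3) gives $\mathbb E\|a\|^2\le\|a_0\|^2\le\kappa A$.

Set $d=d_0+\Sigma_0^{-1/2}a$. Then $\beta\cdot d=A$, and $\mathbb E\|d\|^2\le CA$ because $s_{0,2m+4}\asymp\kappa$. The rows with $k>m$ are independent of $a$, so
$$\mathbb E\|Bd\|^2=\mathbb E\|a_0+a\|^2\sum_{k>m}s_{1,k}\le C\,m\,s_{1,m}\,\kappa A\le CA/m_1.$$
By Jensen's inequality, the right side of (D.2) is again at least $cA$. As in Appendix B, $\mathcal R$ is negligible uniformly in $w_*$. This completes the proof of Theorem 3.1.

### D.3 The unstructured baseline

Suppose that no layer is structured, so $m_1=p$. For $j>m_0$, take $f_*=\xi_j$ and $b=e_j$ in Section D.1. Since $s_{0,j}<1/p$, we have w.o.p.
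$$|\delta_1\cdot x_\mu|=|t'-t|\,s_{0,j}\,|\xi_{\mu,j}|\le T\theta/p\qquad(0\le\mu\le p).$$
Hypothesis (b) holds, and (D.1) shows that the error $\epsilon_j$ for this target satisfies $\epsilon_j\gtrsim1$, uniformly in $j>m_0$. The predictor is linear in the labels, so
$$\bar\epsilon=\sum_js_{0,j}\,\epsilon_j\gtrsim m_0s_{0,m_0}.$$

## Appendix E. Derivation of Proposition 6.1

The aligned network can be realized by setting $\chi_0=x$ and
$$u_\ell=S_\ell^{1/2}Z_\ell\chi_{\ell-1},\qquad\chi_\ell=\frac1{n_\ell}S_\ell^{1/2}G_\ell^\top\sigma(G_\ell u_\ell).$$
Its predictor is the minimum-norm interpolant in the features $\chi_L$. Given $u_\ell$, the vector $\chi_\ell$ has mean $S_\ell^{1/2}u_\ell/2$ and total variance at most $3\operatorname{tr}(S_\ell)\|u_\ell\|^2/n_\ell$. By induction, the features converge in mean square to the solution of the linear recursion $\chi_\ell=\frac12S_\ell Z_\ell\chi_{\ell-1}$. The limiting Gram matrix is almost surely invertible, so the error converges to that of this linear model.

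Consider one linear step. Let $S$ be regular, and map $p+1$ linearly independent vectors with Gram matrix $J$ by $S^{1/2}Z$. We claim that the new Gram matrix $J'$ satisfies, w.o.p.,
$$J'\succeq c\,ps_p\,J,\qquad\frac1{(J'^{-1})_{\mu\mu}}\lesssim\frac{ps_p}{(J^{-1})_{\mu\mu}}\quad(0\le\mu\le p). \tag{E.1}$$
Restrict $Z$ to the span of the vectors. The first bound follows from (F3) applied to its first $16(p+1)$ rows.

For the second, recall that $1/(J^{-1})_{\mu\mu}$ is the squared distance from vector $\mu$ to the span $V$ of the others. Let $e$ be the unit normal to $V$ within the full span. The step multiplies this squared distance by $\min_{a\in V}\|S^{1/2}Z(e+a)\|^2$. Choose the least-norm $a\in V$ for which the first $\lfloor p/16\rfloor$ coordinates of $Z(e+a)$ vanish. By (F3), $\|a\|\le2$ w.o.p. The other rows are independent of $a$ and contribute $\lesssim ps_p$ by (F1) and (1). This proves (E.1).

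Let $J_0$ and $J_L$ be the Gram matrices of the inputs and of the limiting features. Put $\tau_0=ps_{0,p}$ and $\tau=\prod_{\ell=1}^Lps_{\ell,p}^2$. Starting from orthonormal vectors, apply (E.1) with $\Sigma_0$ and then with the regular spectra $S_1^2,\dots,S_L^2$. W.o.p.,
$$J_0\succeq c\tau_0I,\qquad J_L\succeq c\tau J_0,\qquad1/(J_L^{-1})_{\mu\mu}\lesssim\tau\tau_0.$$
Since $\mathbb E_{w_*}\bar y\bar y^\top=J_0$, the identity in (A.1) with $H=J_L$ gives
$$\mathbb E_{w_*}\|r\|^2\lesssim(\tau\tau_0)^2\,\|J_L^{-1}\|\operatorname{tr}(J_0J_L^{-1})\le C(p+1)\tau_0.$$
Exchangeability and Markov's inequality show that $e_p=\mathbb E_{w_*}r_0^2\lesssim\tau_0$ with probability tending to one.

Conversely, the target-averaged error of any predictor is at least the posterior variance of $w_*\cdot x_0$. This equals $1/(J_0^{-1})_{00}$, which is at least $c\tau_0$ w.o.p. ∎
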